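# PROPm Allocations with Many Witnesses

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the allocation of $m$ indivisible goods to $n$ agents with additive valuations. In a PROPm allocation, every agent who falls short of her proportional share has a *witness*: another agent's bundle, any one good of which would lift her to her share. We ask how many witnesses can be guaranteed. If a single good may be worth more than a share, the answer is one. For agents who value no good above their share, we show that it is much larger. We give a polynomial-time algorithm for a PROPm allocation in which each such agent either receives her share or has $\Omega(\sqrt{n/\log m})$ witnesses. A second PROPm allocation leaves, for every $r$, fewer than $r$ of these agents short with fewer than $r$ witnesses. On the negative side, more than $(1/e+o(1))n$ witnesses cannot be guaranteed, even for binary valuations.

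## 1 Introduction

An allocation of goods to $n$ agents is *proportional* if each agent receives at least a $1/n$ fraction of her total value. With indivisible goods this may be impossible, so the standard relaxations let an agent close the gap with a good that she did not receive. PROP1 asks that some such good be enough, and can always be met [9]. PROPx asks that every such good be enough, and cannot [2, 14].

Baklanov, Garimidi, Gkatzelis and Schoepflin introduced the intermediate notion PROPm [3] and proved that it is always achievable [4]. Call an agent *short* if she receives less than her share. Call another agent's nonempty bundle a *witness* for her if adding any one of its goods to her own bundle would bring her to her share. PROPm asks that each short agent have a witness, while PROPx asks that all the other nonempty bundles be witnesses.

This suggests a question: how many witnesses can be guaranteed? A guarantee that rests on one witness disappears as soon as a worthless good is added to that bundle. With $r$ witnesses, it survives arbitrary changes to any $r-1$ of the other bundles.

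Large goods are an immediate obstacle. If one good holds all the value, only its bundle can be a witness. We therefore call an agent *regular* if she values no single good above her share. The algorithm of [4] assumes that all agents are regular, which is without loss of generality for PROPm. We show that regularity also allows the number of witnesses to grow polynomially with $n$, provided that $\log m\le n^{1-\Omega(1)}$.

## 2 Related Work

PROP1 is due to Conitzer et al. [9]. Moulin [14] and Aziz et al. [2] showed that PROPx allocations need not exist, and the example in [2] has three regular agents. Baklanov et al. [3] ruled out several other strengthenings of PROP1, such as using the median good, with an instance that contains one very large good.

The closest work to ours is the PROPm algorithm of [4]. There, a divider who takes the $t$-th of her $n$ bundles can use as witnesses the bundles formed from the last $n-t$. However, nothing keeps $t$ small, and later dividers work within smaller sub-problems.

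Kobayashi and Mahara [11] strengthened PROPm to PROPavg, which bounds an agent's shortfall by the average of her least values in the other bundles. A single bundle can supply this average. Indeed, two witnesses are not implied by PROPavg, by the average-EFx notion of [3], or even by envy-freeness up to any good (EFx) [7], as Example 2 shows. Garg and Sharma [10] chart the implications among many fairness notions, and Li et al. [13] study PROPm and PROPavg on graphs. We know of no earlier general guarantee of a second witness.

We borrow three tools. The first is envy-free matching [1], which goes back to Kuhn's lone divider procedure [12]. The second is the conversion of an allocation of ranks into a picking sequence [5, 6]. The third is the repeated removal of goods from allocated bundles, used by Chaudhury et al. [8] and by Kobayashi and Mahara [11]. As in [11], we exploit the fact that such removals can only raise a bundle's least value.

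## 3 Our Results

All valuations are additive. An agent is **$r$-satisfied** if she is not short or has at least $r$ witnesses. Our main result guarantees many witnesses to every regular agent who is short.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every instance with $m\ge2$ and every integer $r\ge 1$ with $n\ge Cr^2\ln m$, one can compute in polynomial time a PROPm allocation in which every regular agent is $r$-satisfied.*

Our value of $C$ is very large, and we have not tried to optimize it. The next result holds for all $n$ and $m$. It gives linearly many witnesses if a small fraction of the agents may be excepted.

**Theorem 2.** *For every instance, one can compute in polynomial time a PROPm allocation in which, simultaneously for all $r\ge1$, fewer than $r$ regular agents fail to be $r$-satisfied.*

Finally, one cannot ask for half of the bundles to be witnesses, even when all goods are tiny.

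**Theorem 3.** *For every $\delta>0$ and all sufficiently large $n$, there is an instance with binary valuations and $O_\delta(n)$ goods, each worth at most a $\delta$ fraction of any agent's share, in which every allocation has a short agent with at most $(1/e+\delta)n$ witnesses.*

Both algorithms end with a picking sequence in which agents may pass. By itself, this sequence gives at least $q$ witnesses to the $q$-th short agent. With a little spare value, it gives each of them $r$ more. The difficulty in Theorem 1 is to create that spare value. We do so by first serving a small group of agents who, in the eyes of everyone else, either consume slightly less than their shares or provide witnesses.

## 4 Preliminaries

There is a set $N$ of $n$ agents and a set $M$ of $m$ goods. Each agent $i$ has a nonnegative additive valuation $v_i$. We normalize so that $v_i(M)=n$, which makes **every agent's share equal to 1**. We write $m_i(S)=\min_{g\in S}v_i(g)$, with $m_i(\emptyset)=0$, and $x^+=\max\{x,0\}$.

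An allocation is a partition $(X_1,\dots,X_n)$ of $M$. Agent $i$ is **short** if $v_i(X_i)<1$, and **regular** if $v_i(g)\le1$ for every good $g$. A **witness** for $i$ is a nonempty bundle $X_j$ with $j\ne i$ and $v_i(X_i)+m_i(X_j)\ge1$. An allocation is **PROPm** if every agent is 1-satisfied.

**Example 1.** The threshold in the definition of regularity cannot be raised. Take identical agents and one good of value $1+\delta$. Split the remaining value into goods worth less than $\delta/(n-1)$ each. In any allocation, some agent falls short by at least $\delta/(n-1)$, and only the bundle with the large good can be her witness.

**Example 2.** Take $n\ge4$ identical agents, $n+1$ goods of value $3/4$, and $(n-1)(n-3)$ small goods of value $\frac1{4(n-1)}$. Give one agent two of the former. Give every other agent one of them and $n-3$ small goods. This allocation is EFx, and hence average-EFx and PROPavg. All agents are regular, yet $n-1$ of them are two small goods short and have only one witness.

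We use the following result on envy-free matchings.

**Lemma 4** ([1, Corollary 1.4(c) and Theorem 1.6(a)]). *Consider a bipartite graph between agents and $q\ge1$ sets, in which every set has a neighbor and at most $q$ agents have a neighbor. One can find in polynomial time a nonempty matching such that no unmatched agent is adjacent to a matched set.*

## 5 The Algorithm

The algorithm for Theorem 1 builds a partial allocation in three stages and completes it with the subroutine DRAFT. Its parameters are
$$R=200r^2,\quad D=2000R,\quad L=10D,\quad Q=\lceil 101\ln m+320\ln(320r)\rceil+2 .$$
If no agent is regular, Theorem 1 follows from Theorem 2. Otherwise $m\ge n\ge r$, so $Q=O(\ln m)$, and we choose $C$ large enough that $n\ge100LQ$.

### Stage 1: removing large goods

We begin with a version of the reduction in [3, Lemma 2]. While some remaining agent values a remaining good at 1 or more, she leaves with that good. Every other remaining agent who values it above 1 leaves with nothing, and has that singleton as a witness.

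The regular agents who leave are not short. Each agent who stays values every departed bundle at most 1 and every remaining good below 1. If nobody stays, we give the remaining goods to an empty-handed agent if there is one, and to anyone otherwise, and we are done. If some agents stay but at least $2r$ have left, we go directly to DRAFT.

### Stage 2: finding many bundles of similar size

We maintain a pool $U$ of goods, a set $F$ of goods put aside, a set of *active* agents, and an integer $k$, subject to the following invariant:
$$\text{every set of fewer than $k$ goods of $U$ is worth less than 1 to every active agent.}\tag{1}$$
Initially all remaining agents are active, all remaining goods are in $U$, and $k=2$. We run $Q$ rounds, each with two steps.

**(a)** Repeatedly choose a smallest subset of $U$ that is worth at least 1 to an active agent not yet chosen in this round. Call her its *owner*, and move the set to $F$.

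- If at some point no such set has at most $1.01k$ goods, stop. The round *fails*, and we put $K=\lfloor1.01k\rfloor+1$.
- If $L$ sets have been chosen, stop. The round *succeeds*, and $K$ is the size of the last set.

**(b)** Greedily collect disjoint subsets of $U$, each having fewer than $K$ goods and being worth at least 1 to some active agent.

- If $L$ sets are found, join each to the active agents who value it at 1 or more, and apply Lemma 4. The matched agents *retire* and are no longer active. Their matched sets are *reserved* for them and moved to $F$. Then start step (b) again.
- If the collection becomes maximal with fewer than $L$ sets, move these sets to $F$, put $k\leftarrow K$, and end the round.

Let $k^*$ be the final value of $k$. Call a successful round, with its values $k$ and $K$, *flat* if $K-k\le k/(100r)$. Call it *steep* if it is not flat and $k^*-k\ge320(K-k)$. Lemma 6 shows that a flat or steep round exists.

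Fix such a round. From now on, $k$ and $K$ refer to this round, while $U$, $F$ and the active agents refer to the end of Stage 2. Let $Y_1,\dots,Y_L$ be the sets chosen in step (a) of this round, and put
$$\varepsilon=\max\Big\{\frac{K-k}{k},\frac1{100r}\Big\}\le\frac1{100}.$$
Each of these sets has between $k$ and $K\le(1+\varepsilon)k$ goods.

### Stage 3: serving a first group of agents

We give each of $Y_1,\dots,Y_L$ to its owner, whether she is active or retired. Such a set stays *intact* until we use some of its goods for a new bundle or give its owner a new bundle. It is then *dissolved*, meaning that its owner gives it up. An active agent without a bundle is *waiting*. Some new bundles will be declared *frozen*, and these are never changed again.

We classify the active agents by their values for $Y_1,\dots,Y_L$.

- An agent is *interested* if she values all but at most $D$ of these sets at $0.99$ or more.
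- She is *close* if she values all but at most $D$ of them at $1-\varepsilon$ or more.
- If $k\ge3$, every interested agent is a *helper*. If $k=2$, all the sets are pairs, and an interested agent is a helper if there are at least $4D$ pairs in which she values each good at $1/3$ or more.

For a close agent $j$, the *median* of a set $Y$ is her value for her $\lceil|Y|/2\rceil$-th favorite good in $Y$. Let $\tau_j$ be the $2D$-th smallest of her $L$ medians.

**Case 1: fewer than $2R$ agents are interested.** Each interested agent receives, as a frozen bundle, the union of two intact sets that she values at $0.99$ or more each.

**Case 2: Case 1 does not apply, and there are at least $R$ helpers.** Call a set of goods *available* if it can be assembled from unallocated goods of $U$ and goods of at most four intact sets. We repeat the following $5r$ times, or until every close agent has won. Among close agents $j$ who have not won, and available sets $S$ with $v_j(S)\ge1-\tau_j$, choose a pair with $|S|$ smallest. Agent $j$ *wins* and receives $S$ as a frozen bundle.

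Next we provide witnesses for the winners. For each winner $j$, we choose $r$ helpers who have not won and have not been chosen before. Each of them receives a bundle that she values at 1 or more, drawn from at most six intact sets, in which every good is worth at least $\tau_j$ to $j$.

**Case 3: otherwise.** We dissolve all the sets. We then give single goods to at least $2r$ and at most $16r$ agents so that these agents are $r$-satisfied, as described in the proof of Lemma 7.

Let $\mathcal B$ be the collection of bundles now held from this stage. If Stages 2 and 3 were skipped, let $\mathcal B$ consist of the bundles of Stage 1, including the empty ones. Define
$$\rho_j=\text{the $(r+1)$-st largest of the numbers } m_j(B),\ B\in\mathcal B .$$

In Cases 1 and 2 we now *prune* the bundles. Suppose that a waiting agent $j$, an unfrozen bundle $B\in\mathcal B$ and a good $g\in B$ satisfy $v_j(B\setminus\{g\})\ge1-\rho_j$. We take $B$ from its holder, give $B\setminus\{g\}$ to $j$, and update $\mathcal B$ and the values $\rho$. We repeat this as long as possible.

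Finally, in all three cases, every retired agent without a bundle receives her reserved set.

### 5.1 The DRAFT subroutine

DRAFT allocates the set $M'$ of unallocated goods to the $n'$ agents who are still waiting. If Stages 2 and 3 were skipped, these are all the agents who stayed. Its inputs are integers $r\ge0$, $T\ge1$ and $h\ge0$, and numbers $\rho_j,\lambda_j\in[0,1]$. We use $r$ and $\rho_j$ from above, and choose the rest as follows.

- In Case 3, or directly after Stage 1, take $T=1$, $h=0$ and $\lambda_j=1$.
- In Cases 1 and 2, take $T=|F|+k^*$ and $h=19LQ$. Let $\lambda_j$ be $j$'s value for her $k^*$-th favorite unallocated good of $U$, or 0 if there is none.

Let $a_j(1)\ge a_j(2)\ge\cdots$ be $j$'s values for the goods of $M'$, followed by zeros. We assign to turn $t$ of a picking sequence the value
$$b_j(t)=\begin{cases}a_j(t)&\text{if } t<T,\\ \max\{a_j(t+r),\ \min\{a_j(t),\rho_j\}\}&\text{if } t\ge T.\end{cases}$$
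This sequence is nonincreasing, and $b_j(t)\le a_j(t)$.

**Scheduling the turns.** We start with $n'$ *open* sets of turns. Of the turns $t\le|M'|$ below $T$, the first $h$ go into $h$ separate sets, and the rest are dealt cyclically to $h$ further sets. The other $p=n'-2h$ sets start empty and are *marked*. Let $x_j=(\rho_j-\lambda_j)^+$. For a set $P$ of turns, let $w_j(P)$ be $\sum_{t\in P}b_j(t)$, plus $x_j$ if $P$ is marked.

Starting at $t=T$, we repeat the following while $t\le|M'|$ and some agent is unassigned.

1. If some open set $P$ has $w_j(P)+b_j(t)\le1$ for all unassigned $j$, add $t$ to $P$ and increase $t$ by 1.
2. Otherwise, join each unassigned $j$ to the open sets $P$ with $w_j(P)+b_j(t)>1$, and apply Lemma 4. The matched agents, say $z$ of them, form a *batch starting at $t$*. Each is assigned her matched set, which stops being open, and a different one of the turns $t,\dots,t+z-1$ as her *optional turn*. Increase $t$ by $z$.

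Any agents still unassigned at the end receive one open set each.

**Picking the goods.** The turns are played in order. On a turn in her set, an agent takes her favorite remaining good. On her optional turn, she takes her favorite remaining good if this leaves her with value at least 1, and passes otherwise. Leftover goods go to an agent who is in no batch if there is one, and otherwise to the agent with the last optional turn.

## 6 Correctness of the Algorithm

We first give a condition under which DRAFT succeeds. We then check that Stages 2 and 3 can be carried out, and finally that they establish this condition.

### 6.1 Correctness of DRAFT

For a waiting agent $j$, put $c_j=n'-v_j(M')$. Equivalently, $c_j$ is the sum of $v_j(B)-1$ over all bundles $B$ already handed out. We call $j$ **safe** if
$$c_j+r(\lambda_j-\rho_j)^+\ \le\ \rho_j+(p-1)(\rho_j-\lambda_j)^+ .\tag{2}$$

**Lemma 5.** *Suppose that $p\ge1$, and that $T=1$ if $h=0$. Suppose also that every waiting agent $j$ is safe and satisfies $a_j(1)<1$, $\sum_{t<T}a_j(t)\le h$ and $a_j(T)\le\lambda_j$. Then the agents $j$ to whom DRAFT gives value less than $1-\rho_j$ can be ordered so that the $q$-th has at least $r+q$ witnesses.*

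*Proof.* For $t\ge T$ we have
$$a_j(t)-b_j(t)=(a_j(t)-\rho_j)^+-(a_j(t+r)-\rho_j)^+ .$$
These differences telescope to at most $r(\lambda_j-\rho_j)^+$. By (2),
$$\sum_t b_j(t)+px_j\ \ge\ n'-\rho_j+x_j .\tag{3}$$

Initially every open set has $w_j(P)\le1$. This is clear for single turns and marked sets. In a cyclically dealt set, each turn is worth at most the average of the $h$ turns before it. These blocks of $h$ turns are disjoint, so the set is worth at most $\frac1h\sum_{t<T}a_j(t)\le1$. Scheduling preserves $w_j(P)\le1$ for all open $P$ and unassigned $j$. There are always as many open sets as unassigned agents, so Lemma 4 applies in step 2.

Suppose first that $j$ is in no batch. She was not adjacent to any matched set. Hence the set of each batch member, together with that member's optional turn, has $w_j$-value at most 1. The final open sets also have $w_j$-value at most 1. These $n'$ sets cover all turns up to $|M'|$, so by (3) each has $w_j$-value at least $1-\rho_j+x_j$. A pick on a turn $t$ in her own set is worth at least $a_j(t)\ge b_j(t)$ to her, since at most $t-1$ goods are gone. She therefore receives at least $1-\rho_j$.

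Now suppose that $j$ is in a batch starting at $s$. Before her optional turn, her value already exceeds $1-x_j-b_j(s)$. If $x_j>0$, this bound is at least $1-\rho_j\ge 0$, because $b_j(s)\le\lambda_j$. If $x_j=0$, the bound is positive. In particular, every batch member has a nonempty bundle.

If $j$ ends below $1-\rho_j$, it follows that $x_j=0$ and $b_j(s)>\rho_j$, so $b_j(s)=a_j(s+r)$. Call a good *useful* if she values it at $b_j(s)$ or more. There are at least $s+r$ useful goods. Any further useful good would lift her above 1, so all of them were gone by her optional turn, and she passed.

Suppose that on the earlier optional turns, $y$ agents took a good and $y'$ passed. At most $s-1+y$ goods were taken before her optional turn, so at most $y-r-1$ of these are not useful. The $y+y'$ earlier agents hold nonempty bundles that never change again. At least
$$(y+y')-(y-r-1)=r+y'+1$$
of these bundles contain only useful goods, and so are witnesses for $j$.

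Order the agents who end below their bounds $1-\rho_j$ by their optional turns. All of them passed, so the $q$-th has $y'\ge q-1$. ∎

**Proof of Theorem 2.** Run Stage 1, and then run DRAFT with $r=0$, $T=1$, $h=0$, $\rho_j=0$ and $\lambda_j=1$. Every agent who stays has $c_j\le0$ and is therefore safe. By Lemma 5, the $q$-th short agent among them has at least $q$ witnesses. The agents who left are 1-satisfied, and the regular ones among them are not short. ∎

### 6.2 Stages 2 and 3 can be carried out

Whenever (1) holds, averaging over subsets of size $k-1$ gives the following bound for every $z\ge k-1$:
$$\text{any set of at most $z$ goods of the pool is worth at most } \tfrac z{k-1} \text{ to an active agent.}\tag{4}$$

**Lemma 6.** *Stage 2 maintains (1) and retires at most $LQ$ agents. At its end, $|F|\le9LQ(k^*-1)$, every active agent values $F$ at most $9LQ$, and some round has been flat or steep.*

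*Proof.* The sizes chosen in step (a) are nondecreasing. After that step, only its owners, of whom there are at most $L$, can value a subset of $U$ with fewer than $K$ goods at 1 or more. So Lemma 4 applies in step (b), and each application retires at least one of these owners. The maximality at the end of step (b) gives (1) for the new value of $k$.

Each round moves at most $3L$ sets to $F$. Each has at most $1.01k\le3(k-1)$ goods, and so has value at most 3 by (4). This proves the bounds on $F$.

Some agent is active throughout, and she values $U$ at no less than $n-2r-9LQ\ge1$. Hence $k\le m$ throughout. A failed round multiplies $k$ by more than $1.01$, so at most $101\ln m$ rounds fail. Thus at least $320\ln(320r)+2$ rounds succeed.

Suppose that none of them is flat or steep. Let $k_1$ be the value of $k$ in the first successful round, and consider the gap $k^*-k$. In each successful round,
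$$\frac{k_1}{100r}<K-k\le k^*-k<320(K-k).$$
The gap is therefore below $3.2k_1$ at the first success, and each success multiplies it by less than $319/320$. At the last success it is below $3.2k_1/(320r)=k_1/(100r)$, a contradiction. ∎

Let $W=U\cup Y_1\cup\dots\cup Y_L$. This set was contained in the pool at the start of the chosen round. So (1) and (4) hold for $W$ with that round's value of $k$.

**Lemma 7.** *Stage 3 can be carried out, and every agent who holds a bundle from it at its end is $r$-satisfied. In Cases 1 and 2, at most $D/2$ sets are dissolved, and each frozen bundle has at most $2K$ goods.*

*Proof.* Cases 1 and 2 create at most $2R$ new bundles, each dissolving at most seven sets. So at most $14R\le D/2$ sets are dissolved. An interested agent can therefore always find two intact sets that together are worth at least 1 to her. This justifies Case 1. Since close agents are interested, it also shows that each winning set in Case 2 exists and has at most $2K$ goods.

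In Case 2 there are enough helpers, because $R\ge5r+5r^2$. Consider a winner $j$ and a helper $i$. Fewer than $2D$ sets have median below $\tau_j$ for $j$.

- If $k\ge3$, choose six intact sets that $i$ values at $0.99$ or more and whose medians for $j$ are at least $\tau_j$. Discard the goods that $j$ values below $\tau_j$. There are at most $3K$ of these, and by (4) they are worth at most $3K/(k-1)<4.6$ to $i$. What remains is worth more than 1 to her.
- If $k=2$, choose three intact pairs in which $i$ values each good at $1/3$ or more and whose medians for $j$ are at least $\tau_j$. Take $j$'s favorite good from each.

These bundles are witnesses for $j$. So before pruning, the winners are $r$-satisfied and no other holder is short.

Since $\rho_j<1$, pruning never empties a bundle. It therefore never lowers a least value $m_i(B)$, and the other holders keep their witnesses. An agent $j$ who takes a pruned bundle has value at least $1-\rho_j$, and at least $r$ other bundles have $m_j(B)\ge\rho_j$. She is thus $r$-satisfied. Agents who receive reserved sets are not short.

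In Case 3, we have $k=2$, and we can choose $R$ interested agents who are not helpers. For each of them, at least $L-5D=L/2$ pairs are worth $0.99$ or more and contain a good worth less than $1/3$. She therefore values at least a quarter of the $2L$ goods in these pairs above $1/2$. Join her to those goods.

Keep only the $16r$ goods of highest degree, which leaves at least $4rR$ edges. Repeatedly delete agents of degree below $2r$ and goods of degree below $16r$. This removes fewer than $2rR+256r^2<4rR$ edges, so some edges survive. The surviving graph has between $2r$ and $16r$ goods, and we can greedily give them to distinct neighbors. Each recipient has value above $1/2$ and at least $2r-1\ge r$ witnesses. ∎

### 6.3 All waiting agents are safe

The bundles of Stage 1 and the reserved sets are worth at most 1 to every waiting agent. Hence
$$c_j\le\sum_{B\in\mathcal B}\big(v_j(B)-1\big).$$

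In Case 3, and when Stages 2 and 3 are skipped, $\mathcal B$ has at least $2r$ bundles, each with $v_j(B)=m_j(B)\le1$. At least $r$ of them are worth at most $\rho_j$. So $c_j\le-r(1-\rho_j)$, and $j$ is safe.

We now treat Cases 1 and 2. Let $\kappa_j$ be $j$'s value for her $k$-th favorite good of $W$, so that $\lambda_j\le\kappa_j<1$. Pruning limits how much the unfrozen bundles can contribute to $c_j$.

**Lemma 8.** *For each waiting agent $j$, at most $r$ unfrozen bundles $B\in\mathcal B$ have $v_j(B)>1$. Each of them satisfies*
$$v_j(B)-1\le\min\{\kappa_j-\rho_j,\ 2(1/k-\rho_j)\}.$$

*Proof.* Since pruning has stopped, $v_j(B)-m_j(B)<1-\rho_j$. If $v_j(B)>1$, then $m_j(B)>\rho_j$, which holds for at most $r$ bundles. Also $|B|\ge k$ by (1), so $m_j(B)\le\kappa_j$ and $m_j(B)\le v_j(B)/k$. The first of these gives the first bound. The second gives
$$v_j(B)-1<\tfrac{k}{k-1}(1-\rho_j)-1=\tfrac k{k-1}\big(\tfrac1k-\rho_j\big)\le2\big(\tfrac1k-\rho_j\big).\qquad∎$$

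The close agents are the delicate ones, since the intact sets may leave them no spare value. Their spare value must come from the winning sets. To measure it, put
$$\tau=\frac{1-4\varepsilon}k,\qquad \Delta=\frac{8\varepsilon}k .$$

**Lemma 9.** *In Case 2, suppose that some winning set has at least $k$ goods. Then every close waiting agent $j$ has $\tau_j>\tau$ and $\lambda_j\le\tau+\Delta$.*

*Proof.* Consider the moment when that set was chosen. Agent $j$ had not won, so every available set of $k-1$ goods was worth less than $1-\tau_j$ to her. Put $u=1-k\tau_j$, and suppose for a contradiction that $u\ge4\varepsilon$.

At least $2D-D-D/2\ge2$ intact sets have median at most $\tau_j$ and value at least $1-\varepsilon$ for $j$. Choose two of them. Call $(v_j(g)-\tau_j)^+$ the *surplus* of a good $g$. Each chosen set has total surplus at least
$$1-\varepsilon-K\tau_j\ \ge\ (1+\varepsilon)u-2\varepsilon .$$
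By the bound on their medians, the two sets contain at most $K-1\le(1+2\varepsilon)(k-1)$ goods of positive surplus. So at most $k-1$ of these goods together carry surplus at least
$$\frac{2(1+\varepsilon)u-4\varepsilon}{1+2\varepsilon}\ \ge\ u .$$
Two further intact sets with median at least $\tau_j$ contain at least $k$ goods worth $\tau_j$ or more. Use these to extend our selection to exactly $k-1$ goods. The result is available and is worth at least $(k-1)\tau_j+u=1-\tau_j$, a contradiction. Hence $u<4\varepsilon$, which means $\tau_j>\tau$.

If $\lambda_j>0$, then $k-1$ goods of $U$ worth at least $\lambda_j$ each are unallocated at the end of Stage 3. Only frozen bundles use goods of $U$, so these goods were available at the same moment. Hence $(k-1)\lambda_j<1-\tau$, which gives $\lambda_j\le(1+4\varepsilon)/k=\tau+\Delta$. ∎

**Lemma 10.** *In Cases 1 and 2, every waiting agent $j$ is safe.*

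*Proof.* Let $E=c_j+r(\lambda_j-\rho_j)^+$ be the left side of (2). We have $n'\ge n-2r-LQ-L-2R\ge97LQ$, so $p-1\ge8r$. In particular, $E\le0$ is enough for safety. By (4) and Lemma 7, each frozen bundle is worth less than 5 to $j$.

*Case 1.* Here $j$ is not interested. At least $D/2$ bundles of $\mathcal B$ are therefore worth less than $0.99$ to her, since pruning only lowers values. Using Lemma 8,
$$E\le-D/200+8R+2r\le0 .$$

*Case 2, with $j$ not close.* The same argument gives $E\le-\varepsilon D/2+20r+2r\le0$.

It remains to treat a close agent $j$ in Case 2. She never won, so there are exactly $5r$ winning sets. At least $4r$ of them have $m_j(S)\le\rho_j$.

*Suppose that all winning sets have fewer than $k$ goods.* By (1), each is worth less than 1. Each also misses one of her $k$ favorite goods of $W$. Exchanging its least good for that one and applying (1) gives $v_j(S)-m_j(S)+\kappa_j<1$. So at least $4r$ winning sets satisfy $v_j(S)-1\le-(\kappa_j-\rho_j)^+$. With Lemma 8 and $\lambda_j\le\kappa_j$,
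$$E\le(-4r+r+r)(\kappa_j-\rho_j)^+\le0 .$$

*Suppose instead that some winning set has at least $k$ goods.* Every winning set $S$ had the smallest possible size, so Lemma 9 gives
$$v_j(S)-m_j(S)<1-\tau_j<1-\tau .$$
The calculation in Lemma 8 then gives $v_j(S)-1\le2(1/k-\tau)=\Delta$. If $m_j(S)\le\rho_j$, we also have $v_j(S)-1<\rho_j-\tau$, and therefore $v_j(S)-1\le\Delta-(\tau-\rho_j)^+$. The winning sets thus contribute at most $5r\Delta-4r(\tau-\rho_j)^+$ to $E$.

By Lemmas 8 and 9, the unfrozen bundles and the term $r(\lambda_j-\rho_j)^+$ together contribute at most $3r\big(\Delta+(\tau-\rho_j)^+\big)$. Hence
$$E\le8r\Delta-r(\tau-\rho_j)^+ .\tag{5}$$

If the chosen round is flat, then $8r\Delta=0.64/k\le\tau$. So (5) gives $E\le\tau-(\tau-\rho_j)^+\le\rho_j$, and $j$ is safe.

If the round is steep, then $K-k=\varepsilon k\ge1$, so $k^*-1\ge(1+319\varepsilon)k$. Applying (1) to the final pool, and using $\varepsilon\le1/100$,
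$$\lambda_j\le\frac1{k^*-1}\le\frac{1-76\varepsilon}k=\tau-9\Delta .$$
If $\rho_j\le\tau-8\Delta$, then (5) gives $E\le0$. Otherwise $\rho_j-\lambda_j>\Delta$, and $E\le8r\Delta\le(p-1)(\rho_j-\lambda_j)$. Either way, $j$ is safe. ∎

**Proof of Theorem 1.** All waiting agents are safe, and Stage 1 ensures that $a_j(1)<1$. The other hypotheses of Lemma 5 are immediate when $T=1$. In Cases 1 and 2, at most $|F|+k^*-1$ unallocated goods are worth more than $\lambda_j$, so $a_j(T)\le\lambda_j$. Lemma 6 and (4), applied to the final pool, give
$$\sum_{t<T}a_j(t)\le v_j(F)+\frac T{k^*-1}\le18LQ+2\le h .$$

By Lemma 5, each waiting agent $j$ ends with more than $r$ witnesses or with value at least $1-\rho_j$. In the latter case, she is not short or has $r+1$ witnesses in $\mathcal B$. DRAFT changes no earlier bundle, so the agents served in Stage 3 remain $r$-satisfied by Lemma 7. Those who left in Stage 1 are 1-satisfied, and the regular ones among them are not short. ∎

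## 7 Running Time

A smallest subset of given goods that reaches a target value for an agent is a prefix of her sorted list. Every greedy choice in Stage 2 can therefore be made in polynomial time. There are $Q$ rounds, each with at most $L$ applications of Lemma 4, and $LQ\le n$.

In Stage 3, each winner is found by trying every close agent with each of the $O(L^4)$ choices of intact sets. Each pruning step reduces the number of allocated goods, so there are at most $m$ such steps. DRAFT handles at most $m+n$ turns and computes at most $n$ matchings. Both algorithms thus run in time polynomial in the size of the input.

## 8 An Upper Bound on the Number of Witnesses

We use random instances with slightly too few goods to give everyone her share. So many agents are then short that the bundles cannot be tailored to all of them.

**Proof of Theorem 3.** Fix an integer $\ell\ge1/\delta$ with $(\ell/(\ell+1))^\ell<1/e+\delta/2$. Let $u=\lceil\sqrt n\,\rceil$ and $m=(\ell+1)n-u$. Each agent independently approves a uniformly random set of $\ell n+1$ goods. She values each approved good at $n/(\ell n+1)<\delta$, and the others at 0. She needs $\ell+1$ approved goods to reach her share.

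An agent with fewer than $\ell$ approved goods is short and has no witness. So we need only consider allocations in which every bundle has at least $\ell$ goods. In such an allocation, at least $u$ agents hold exactly $\ell$ goods and are short. A witness for one of them contains only goods that she approves.

Selecting $\ell$ goods from each bundle gives a family of $n$ disjoint $\ell$-sets. Call an agent *lucky* for such a family if she approves all the goods of more than $(1/e+\delta)n$ of its sets. It suffices to find an instance in which every family has fewer than $u$ lucky agents.

Fix a family, and suppose for now that an agent approves each good independently with probability $\pi=(\ell n+1)/m$. For large $n$ we have $\pi^\ell<1/e+\delta/2$. By Hoeffding's inequality, she is lucky with probability at most $e^{-\delta^2n/2}$. Her most likely number of approved goods is $\ell n+1$, so conditioning on that number multiplies this bound by at most $m+1$.

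There are at most $(n+1)^m$ families. The probability that one of them has $u$ lucky agents is therefore at most
$$(n+1)^m\Big(n(m+1)e^{-\delta^2n/2}\Big)^u\le\exp\big(O_\delta(n\ln n)-\delta^2n^{3/2}/2\big),$$
which is less than 1 for large $n$. ∎

## 9 Conclusion

For regular agents with additive valuations, the single witness of PROPm can be replaced by $\Omega(\sqrt{n/\log m})$ witnesses, but not in general by more than $(1/e+o(1))n$. We have not closed this gap, and we do not know whether the dependence on $m$ is necessary. Theorem 2 reaches a linear number of witnesses with a small fraction of exceptions. The main question left open is whether those exceptions can be removed.
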